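# A Tight Fourth-Power Lower Bound for the Yang–He Self-Adaptive Algorithm for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the self-adaptive algorithm of Yang and He (2015) for variational inequalities governed by an $\eta$-strongly monotone operator $F$. Its stepsize is $\lambda_n\eta/\kappa_n^2$, where $\kappa_n$ is the latest difference quotient of $F$ and $(\lambda_n)$ is a damping sequence fixed in advance. We determine how fast the best damping can make this algorithm on unconstrained problems in an infinite-dimensional Hilbert space. For every sufficiently large condition number $Q$ and every damping sequence in $(0,1]$, we construct a globally Lipschitzian operator and initial points for which reducing the error by a small factor $\delta$ takes $\Omega(Q^4\ln(1/\delta))$ iterations. The choice $\lambda_n=Q^{-2}$ attains this order, whereas a suitable fixed stepsize needs only $O(Q^2\ln(1/\delta))$ iterations. The lower bound persists, with constants depending on $m$, if $\kappa_n$ is replaced by the largest of the last $m$ quotients. For the original rule with constant damping, we show that convergence first fails at $\lambda=(2+o(1))Q^{-2}$ as $Q\to\infty$, already in the plane.

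## 1. Introduction

Given a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and an operator $F:H\to H$, the variational inequality $\mathrm{VI}(C,F)$ asks for $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1}$$
For $C=H$ this is the equation $Fx^*=0$. The operator is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$. It is *boundedly Lipschitzian* if its restriction to every bounded set is Lipschitzian. We write $S(u,r)$ for the closed ball with center $u$ and radius $r$, and $P_D$ for the projection onto a closed convex set $D$.

**Theorem 1** (see [1]). *If $F$ is boundedly Lipschitzian and $\eta$-strongly monotone, then (1) has exactly one solution $x^*$, and $\|x^*-u\|\le\|Fu\|/\eta$ for every $u\in C$.*

Yang and He [2] used this estimate to design an algorithm that needs no Lipschitz constant. Let $C$ be a level set of a subdifferentiable convex function whose subdifferential is bounded on bounded sets. Take $x_0\in C$, $r>\|Fx_0\|/\eta$, and $x_1\in S(x_0,r)\setminus\{x_0\}$, and iterate
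$$x_{n+1}=P_{S(x_0,r)}P_{C_n}(x_n-\lambda_n\mu_nFx_n),\tag{2}$$
$$\mu_n=\frac{\eta}{\kappa_n^2},\qquad\kappa_n=\frac{\|Fx_n-Fx_{n-1}\|}{\|x_n-x_{n-1}\|}.\tag{3}$$
Here $C_n$ is obtained by linearizing the constraint at $x_n$, and $\kappa_n=\kappa_{n-1}$ if $x_n=x_{n-1}$.

**Theorem 2** (see [2]). *Let $F$ be as in Theorem 1. If $\lambda_n\in(0,1)$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$, then the iterates (2) converge strongly to $x^*$.*

This theorem gives no rate, and it leaves open whether the damping factors $\lambda_n$ must be small. Let $\mathcal F(\eta,Q)$ be the class of $\eta$-strongly monotone, $Q\eta$-Lipschitzian operators on $H$. For $C=H$, the fixed stepsize $\eta/(Q\eta)^2$ reduces the error by a factor $\delta$ in $O(Q^2\ln(1/\delta))$ iterations on this class. Rule (3) imitates that stepsize. Can some damping sequence give (2) the same speed?

Rule (3) is a secant rule of the kind introduced by Barzilai and Borwein [3], for whose method sharp asymptotic rates are given in [4]. The closest negative results that we know are the following two.

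- Burdakov, Dai, and Huang [5] found a strongly convex function of one variable on which the Barzilai–Borwein method cycles.
- Malitsky and Mishchenko [6, Theorem 1] found a smooth convex function of one variable on which the stepsize $\lambda/\kappa_n$ diverges from a suitable starting point, for each constant $\lambda\in(0,1]$.

In both examples a step through a region of small slope makes the next step too long, and we use this idea as well. Neither result treats variable damping or gives an iteration bound. On the positive side, one may change the rule. He, Liu, and Gibali [7] use estimates accumulated over the whole run, and Lu and Mei [8] use extrapolation with backtracking.

In this paper the question is answered negatively for all damping sequences. Put
$$\Sigma_n(\theta)=\sum_{1\le k<n,\ \lambda_k\le\theta}\lambda_k,\qquad R=\max\{\|x_0-x^*\|,\|x_1-x^*\|\}.$$
Let $C=H$ be infinite dimensional. We show that there is a constant $K$ such that, for every $Q\ge K$ and every sequence $(\lambda_n)$ in $(0,1]$, some $F\in\mathcal F(\eta,Q)$ and some $x_0,x_1$ satisfy
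$$\|x_n-x^*\|\ge\frac R6\exp\Big(-\frac K{Q^2}\,\Sigma_n\Big(\frac K{Q^2}\Big)\Big)\ge\frac R6\exp\Big(-\frac{K^2n}{Q^4}\Big),\qquad n\ge0.\tag{4}$$
Thus iterations with $\lambda_k>K/Q^2$ contribute nothing to the worst-case rate. The sequence need not be monotone and may be tuned to $Q$, but it is fixed before $F$ is chosen. The order $Q^4$ is attained, and it is unchanged if the algorithm remembers any fixed number of quotients.

Our constant $K$ is very large. For constant damping, however, a planar example gives the asymptotically exact convergence threshold $2/Q^2$. That example is a cycle built on roots of unity, an idea used for the heavy-ball method by Goujaud, Taylor, and Dieuleveut [9]. Our bounds concern this family of algorithms only: other methods need just $O(Q\ln(Q/\delta))$ iterations on $\mathcal F(\eta,Q)$ [10].

Section 2 prepares the two ingredients of the construction. Section 3 proves the lower bound, the matching upper bound, and the threshold.

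## 2. Preliminaries

The following conventions are used below.

(i) A complex Hilbert space is regarded as a real one by taking the real part of its inner product. Thus $\langle ix,x\rangle=0$.

(ii) $H_0=\mathbb C^2\oplus\ell^2(\mathbb Z;\mathbb C)$, and $s_+=\max\{s,0\}$.

(iii) $\varepsilon=10^{-4}$, $\beta\ge1$, $b=500\beta$, $q\ge b$, and $a=b+iq$.

Besides Brouwer's fixed point theorem, we need two classical facts.

**Lemma 3** (Kirszbraun–Valentine; see [11]). *A Lipschitzian map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Lemma 4** (Vitali; see [12]). *Every family of nondegenerate closed intervals of bounded length has a disjoint subfamily such that each interval of the family lies in $5I$ for some $I$ in the subfamily. Here $5I$ is concentric with $I$ and five times as long.*

Let $\varphi:[0,\infty)\to\mathbb C$ be continuous, piecewise smooth, and linear near $0$. Its *radial map* on a complex Hilbert space is $\Phi(\rho e)=\varphi(\rho)e$, where $\rho\ge0$ and $\|e\|=1$. Away from finitely many spheres,
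$$\Phi'(\rho e)h=\varphi'(\rho)\Pi h+\frac{\varphi(\rho)}\rho(h-\Pi h),\qquad\Pi h=\langle h,e\rangle e.\tag{5}$$
Since $|\langle i\Pi h,h-\Pi h\rangle|\le\|h\|^2/2$, it follows that
$$\langle\Phi'(\rho e)h,h\rangle\ge\Big(\min\Big\{\operatorname{Re}\varphi',\operatorname{Re}\frac\varphi\rho\Big\}-\frac12\Big|\operatorname{Im}\Big(\varphi'-\frac\varphi\rho\Big)\Big|\Big)\|h\|^2.\tag{6}$$
A line meets a sphere at most twice, so these formulas may be integrated along segments.

The first ingredient cancels a rotation inside a ball with almost no loss of monotonicity.

**Lemma 5.** *Let $\Phi$ be the radial map of $\varphi=\varphi_1-i\varphi_2$, where*
$$\varphi_1(\rho)=\begin{cases}2(\rho-1)_+,&\rho\le4,\\ \big(6-\beta(\rho-4)/q\big)_+,&\rho\ge4,\end{cases}\qquad\varphi_2(\rho)=\min\{\rho,(4-\rho)_+\}.$$
*Then the following statements hold.*

*(i) $\Phi x=-ix$ for $\|x\|\le1$, $\Phi x=0$ for $\|x\|\ge10q/\beta$, and $\|\Phi x\|\le6$ for all $x$.*

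*(ii) $\Phi$ is $3$-Lipschitzian, $\Phi+(\beta/q)I$ is monotone, and $\|\Phi'(x)\|\le1/4$ for $\|x\|>24$.*

*(iii) $\operatorname{Re}\varphi'(\rho)+\operatorname{Im}\varphi'(\rho)\ge-\beta/q$ for $\rho>1$.*

*Proof.* Parts (i) and (iii) are read off from the definition. The norm bounds in (ii) follow by applying (5) to $\varphi_1$ and $\varphi_2$ separately. In (6), the imaginary term vanishes unless $2<\rho<4$. On that interval it equals $2/\rho\le1$, while the minimum is at least $1$. Elsewhere the minimum is at least $-\beta/q$. ∎

The second ingredient is a slow drift that keeps an orbit from returning to earlier positions. Put $f(s)=(1-s^2)_+^2$ and
$$\gamma(s)=\big(1,\ e^{is},\ (f(s-j))_{j\in\mathbb Z}\big)\in H_0.$$
At most two of the entries $f(s-j)$ are nonzero, $|f'|\le2$, and $f'$ is $8$-Lipschitzian. Hence $\gamma'$ is $12$-Lipschitzian and
$$\sqrt2\le\|\gamma\|\le2,\qquad\|\gamma'\|\le3,\qquad\|\gamma(s)-\gamma(\tilde s)\|\ge\tfrac12\min\{1,|s-\tilde s|\}.\tag{7}$$
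For the last inequality, use the entry $e^{is}$ if $|s-\tilde s|\le2$. Otherwise use the entry whose index $j$ is nearest to $s$.

A *run*, finite or infinite, starts from $\tau_0=0$, $\zeta_0=1$, $x_0=\gamma(0)$. At stage $k$ one chooses any $p_k\in H_0$ with $\|p_k\|\le\varepsilon\beta|\zeta_k|$ and any $t_k\in(0,\varepsilon/q]$, and sets
$$\begin{gathered}g_k=\beta\big(x_k-\zeta_k\gamma(\beta\tau_k)-\zeta_k\gamma'(\beta\tau_k)\big),\qquad y_k=ax_k+g_k+p_k,\\ x(\tau_k+t)=x_k-ty_k,\qquad\zeta(\tau_k+t)=(1-at)\zeta_k\qquad(0\le t\le t_k).\end{gathered}\tag{8}$$
Then $\tau_{k+1}=\tau_k+t_k$, $x_{k+1}=x(\tau_{k+1})$, and $\zeta_{k+1}=\zeta(\tau_{k+1})$.

**Lemma 6.** *Every run satisfies, for all times $\tau,\tilde\tau$ and indices $k,l$,*
$$|\zeta(\tau)|\le\|x(\tau)\|\le3|\zeta(\tau)|,\qquad\|g_k\|\le4\beta\|x_k\|,\qquad\|y_k-iqx_k\|\le2b\|x_k\|,\tag{9}$$
$$|\zeta(\tau)-\zeta(\tilde\tau)|+|\zeta(\tau)|\min\{1,\beta|\tau-\tilde\tau|\}\le8\|x(\tau)-x(\tilde\tau)\|,\tag{10}$$
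$$\|g_k-g_l\|\le208\beta\|x_k-x_l\|.\tag{11}$$

*Proof.* Put $d(\tau)=x(\tau)/\zeta(\tau)-\gamma(\beta\tau)$ and $d_k=d(\tau_k)$, so that $g_k=\beta\zeta_k(d_k-\gamma'(\beta\tau_k))$. Differentiating (8) gives
$$\frac{d'(\tau_k+t)}\beta=\frac1{(1-at)^2}\Big(\gamma'(\beta\tau_k)-d_k-\frac{p_k}{\beta\zeta_k}\Big)-\gamma'(\beta\tau_k+\beta t).$$
Here $|(1-at)^{-2}-1|\le3\varepsilon$ and $\beta t\le\varepsilon/500$. If $\|d_k\|\le1$, the right side therefore differs from $-d_k$ by at most $15\varepsilon$, and
$$\|d(\tau_k+t)\|\le(1-\beta t)\|d_k\|+15\varepsilon\beta t.$$
Since $d_0=0$, induction gives $\|d\|\le15\varepsilon$ and $\|d'\|\le30\varepsilon\beta$. This proves (9).

Let $\Delta$ be the left side of (10). If a function $w$ is bounded by $M$ and is $M\beta$-Lipschitzian, then
$$\|\zeta(\tau)w(\tau)-\zeta(\tilde\tau)w(\tilde\tau)\|\le2M\Delta.\tag{12}$$
Put $E=\|\zeta(\tau)\gamma(\beta\tau)-\zeta(\tilde\tau)\gamma(\beta\tilde\tau)\|$. The first coordinate gives $|\zeta(\tau)-\zeta(\tilde\tau)|\le E$. Consequently $|\zeta(\tau)|\,\|\gamma(\beta\tau)-\gamma(\beta\tilde\tau)\|\le3E$, and (7) yields $\Delta\le7E$. Applying (12) to $d$, we obtain
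$$\|x(\tau)-x(\tilde\tau)\|\ge(1/7-60\varepsilon)\Delta\ge\Delta/8.$$
Finally, (12) with $w(\tau)=d(\tau)-\gamma'(\beta\tau)$ and $M=13$ gives (11). ∎

## 3. Lower Bounds

From now on $C=H$. This is the level set of the constant function $-1$, for which $C_n=H$, so our examples are instances of (2). We allow the stepsize to remember $m$ quotients. The case $m=1$ is the algorithm of [2].

**Algorithm 7.** Fix $m\ge1$ and a sequence $(\lambda_n)$ in $(0,1]$. Take $x_0\in H$, $r>\|Fx_0\|/\eta$, and $x_1\in S(x_0,r)\setminus\{x_0\}$. With $\kappa_k$ as in (3), compute for $n\ge1$
$$\hat\kappa_n=\max_{\max\{1,n-m+1\}\le k\le n}\kappa_k,\qquad x_{n+1}=P_{S(x_0,r)}\Big(x_n-\frac{\lambda_n\eta}{\hat\kappa_n^2}Fx_n\Big).\tag{13}$$

Replacing $(F,\eta)$ by $(F/\eta,1)$ does not change the iterates, so we take $\eta=1$ in all proofs. We first record what the standard contraction argument gives.

**Lemma 8.** *Let $F$ be as in Theorem 1 and $Q\eta$-Lipschitzian on $S(x_0,r)$. If $\lambda_n\le2/Q^2$, then*
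$$\|x_{n+1}-x^*\|^2\le\big(1-\lambda_nQ^{-2}(2-\lambda_nQ^2)\big)\|x_n-x^*\|^2.$$

*Proof.* By Theorem 1, $x^*\in S(x_0,r)$. A step of size $t$ therefore multiplies the squared error by at most $1-t(2-tQ^2)$. Since $1\le\hat\kappa_n\le Q$, we have $\lambda_nQ^{-2}\le t\le\lambda_n$. ∎

For nonincreasing damping, Lemma 8 gives
$$\|x_n-x^*\|\le2r\exp\big(-\tfrac12Q^{-2}\Sigma_n(Q^{-2})\big).$$
This estimate discards every iteration with $\lambda_k>Q^{-2}$. Our main result shows that, up to the constants in the exponent, they must be discarded.

**Theorem 9.** *For each $m\ge1$ there is $K=K(m)$ with the following property. Let $H$ be infinite dimensional, $\eta>0$, $Q\ge K$, and let $(\lambda_n)$ be any sequence in $(0,1]$. Then there are $F\in\mathcal F(\eta,Q)$ and initial points $x_0,x_1$ such that Algorithm 7 satisfies (4) for every $r>\|Fx_0\|/\eta$.*

The operator is a perturbation of the fast rotation $aI$. Before selected steps, the orbit passes through a tiny ball in which the rotation is almost cancelled. The next step is then long. As it is nearly orthogonal to the current error, it moves the orbit away from the solution.

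*Proof.* It suffices to work in $H_0$, since we can embed $H_0$ in $H$ and let $F$ act as the identity on the orthogonal complement. Put
$$\beta=10^{36}m^2,\qquad q=Q/5,\qquad L=q^2\beta^{-3/2},\qquad\text{so that }\ bL/q^2\le5\cdot10^{-16}.$$
We take $q$ sufficiently large in terms of $m$. Constants in $O(\cdot)$ depend only on $m$.

*Step 1: selection of indices.* Set $\lambda_0=1$ and $\Lambda_n=\sum_{0\le k<n}\lambda_k$. Call $n$ *eligible* if
$$\lambda_n>b^4/q^2,\qquad\Lambda_n>2L,\qquad\Lambda_n-\Lambda_{n-m}\le2m\lambda_n.\tag{14}$$
For eligible $n$, put $I_n=[\Lambda_n-2L\lambda_n,\Lambda_n+2L\lambda_n]$. Let $\mathcal N$ index the disjoint subfamily supplied by Lemma 4. For $n\in\mathcal N$, put $W_n=\{k:\Lambda_k\in I_n\}$.

The sets $W_n$ are disjoint sets of consecutive positive integers. We have $L\ge m$ and $L\lambda_n\ge1$, so $W_n$ contains $n-m,\dots,n+1$.

*Step 2: construction of a run.* We proceed through the indices in increasing order. On reaching $j=\min W_n$ for some $n\in\mathcal N$, we know $x_j$ and $\zeta_j$. Call $n$ *active* if $|\zeta_j|\le1$. Every index that is not an active member of $\mathcal N$ is called *inactive*. For active $n$, define
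$$\ell_n=\frac{24m\lambda_n|\zeta_j|}q,\qquad\omega_n=2\sqrt{\lambda_nq/\varepsilon},\qquad\nu_n=|b+i\omega_n|,$$
$$B_nx=(q-\omega_n)\,\ell_n\,\Phi\Big(\frac{x-z_n}{\ell_n}\Big).$$
Here $\Phi$ is the map of Lemma 5, and the center $z_n$ will be chosen shortly. Put $p_k=B_nx_k$ if $k\in W_n$ with $n$ active, and $p_k=0$ otherwise.

Let $\kappa_k=\|y_k-y_{k-1}\|/\|x_k-x_{k-1}\|$, whose denominator is nonzero by (10). Define $\hat\kappa_k$ as in (13). Take $t_0=q^{-2}$ and, for $k\ge1$,
$$t_k=\frac{\lambda_k}{(P_{J_k}\hat\kappa_k)^2},\qquad J_k=\begin{cases}[\nu_k/2,2\nu_k],&k\text{ active},\\ [q/2,5q],&k\text{ inactive}.\end{cases}\tag{15}$$
Step 4 will show that the projection onto $J_k$ has no effect.

We check that these choices define a run, whatever the centers are. Note that $|1-at|^2=1-2bt+|a|^2t^2$. For inactive $k$, we obtain
$$\frac{\lambda_k}{25q^2}\le t_k\le\frac{4\lambda_k}{q^2},\qquad e^{-8b\lambda_k/q^2}\le\frac{|\zeta_{k+1}|}{|\zeta_k|}\le1.\tag{16}$$
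For active $n$, (15) gives $\min\{\lambda_n/(8b^2),\varepsilon/(32q)\}\le t_n\le\varepsilon/q$. By (14), this implies $t_n\ge4b/q^2$ and $q^2t_n^2\ge\varepsilon^2\lambda_n/1024$. Hence $|1-at_n|^2\ge1+q^2t_n^2/2$, so $\ln|1-at_n|\ge q^2t_n^2/5$. Therefore
$$\frac{\varepsilon\lambda_n}{32q}\le t_n\le\frac\varepsilon q,\qquad e^{\varepsilon^3\lambda_n}\le\frac{|\zeta_{n+1}|}{|\zeta_n|}\le2.\tag{17}$$
The interval $I_n$ has length at most $4L$, and $n$ is the only active index in $W_n$. Thus, with $j=\min W_n$,
$$|\zeta_k|\ge|\zeta_j|/2\quad(k\in W_n),\qquad|\zeta_k|\le|\zeta_j|\le1\quad(j\le k\le n).\tag{18}$$
It follows that $\|p_k\|\le6q\ell_n\le288m|\zeta_k|\le\varepsilon\beta|\zeta_k|$ for $k\in W_n$, as required.

We choose the center so that
$$z_n=x_{n-m}+\ell_nu_n,\qquad u_n=-i\,\frac{x_{n-m}}{\|x_{n-m}\|}.\tag{19}$$
The right side depends continuously on $z_n$ and has norm at most $3+\ell_n$. Inductively, $x_j$ has finitely many nonzero coordinates. Take a finite-dimensional coordinate subspace containing $x_j$ and all $\gamma(s),\gamma'(s)$ with $0\le s\le\beta n$. If $z_n$ lies in this subspace, then so does $x_{n-m}$, by (8). Brouwer's theorem therefore gives a solution of (19) in it. This completes the definition of an infinite run.

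*Step 3: the operator.* Let $n$ be active. By (9), (14), (16), and (18), $\|x_n-x_{n-m}\|\le2\ell_n$. Hence $\|x_n-z_n\|\le3\ell_n$, and Lemma 5(i) shows that $B_n$ vanishes outside $S(x_n,r_n)$, where
$$r_n=624m\lambda_n|\zeta_n|/\beta\ \ge\ 13q\ell_n/\beta.$$
Every step satisfies $t_k\ge\lambda_k/(25q^2)$. So if $|\Lambda_k-\Lambda_n|>L\lambda_n$, then (10) gives
$$\|x_k-x_n\|\ge\frac{\lambda_n|\zeta_n|}{200\sqrt\beta}>2r_n.$$
Applying this to two active indices in both orders, we see that the balls $S(x_n,r_n)$ are pairwise disjoint. They do not contain $0$. Since $L\lambda_n\ge1$, we also obtain
$$x_k\in S(x_n,r_n)\ \Longrightarrow\ k-1,\,k,\,k+1\in W_n.\tag{20}$$

By (9), (11), and Lemma 3, there is a $208\beta$-Lipschitzian map $G:H_0\to H_0$ with $G0=0$ and $Gx_k=g_k$ for all $k$. Define
$$F=aI+G+\sum_{n\text{ active}}B_n.$$
The sum is $3q$-Lipschitzian and becomes monotone after adding $\beta I$. For finitely many summands, this follows from Lemma 5(ii) by splitting a segment at the boundaries of the disjoint balls. The infinite sum is a pointwise limit of finite ones.

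Thus $F$ is $(b-209\beta)$-strongly monotone and $5q$-Lipschitzian, so $F\in\mathcal F(1,Q)$. Its zero is $x^*=0$. By (20), $Fx_k=y_k$ for all $k$.

*Step 4: the run is an orbit of Algorithm 7.* We claim that
$$\kappa_{k+1}\in\begin{cases}[\nu_n/2,2\nu_n],&\text{if }n-m\le k<n\text{ for an active }n,\\ [q/2,5q],&\text{otherwise}.\end{cases}\tag{21}$$
The upper bound $5q$ is already known. If no active $n$ has $k,k+1\in W_n$, then $p_k=p_{k+1}=0$ by (20), and $\kappa_{k+1}\ge q-208\beta$.

Suppose therefore that $k,k+1\in W_n$ with $n$ active. Put $A=iqI+B_n$. Then
$$y_{k+1}-y_k=Ax_{k+1}-Ax_k+O(\|x_{k+1}-x_k\|).\tag{22}$$
If the segment $[x_k,x_{k+1}]$ misses $U=S(z_n,24\ell_n)$, Lemma 5(ii) gives $\kappa_{k+1}\ge3q/4-O(1)$. If $k=n$, then (9) and (17) give $\|x_{n+1}-x_n\|\ge\varepsilon\lambda_n|\zeta_n|/64$. Since $\sup\|B_n\|=O(\lambda_n|\zeta_n|)$, we get $\kappa_{n+1}\ge q-O(1)$.

To treat the remaining segments, write $\bar x,\bar\zeta,\bar\tau$ for the values at the index $n-m$. Suppose that $x(\tau)\in U$. By (18) and (19), $\|x(\tau)-\bar x\|\le25\ell_n\le1200m\lambda_n|\bar\zeta|/q$. Thus (10) gives
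$$|\zeta(\tau)/\bar\zeta-1|+\min\{1,\beta|\tau-\bar\tau|\}\le9600m\lambda_n/q.\tag{23}$$
The second term shows that $|\tau-\bar\tau|\le\varepsilon/q$.

Between $\tau$ and $\bar\tau$, the derivative $\zeta'$ takes values $-a\zeta_l$ with $|\tau_l-\bar\tau|\le2\varepsilon/q$. Since $|\zeta'/\zeta|\le2q$, these satisfy $|\zeta_l/\bar\zeta-1|\le e^{4\varepsilon}-1<1/2$. Hence $|\zeta(\tau)/\bar\zeta-1|\ge q|\tau-\bar\tau|/2$, and (23) improves to
$$|\tau-\bar\tau|\le19200m\lambda_n/q^2<t_n.$$
In particular, no segment with $k>n$ meets $U$.

Let $k_0\le n-m$ be the first index in $W_n$ whose segment meets $U$. By the last estimate and (16), $\tau_n-\tau_{k_0}=O(q^{-2})$. For $k_0\le l<n$, (9) and (18) now give
$$x_l=\bar x+O(\|\bar x\|/q),\qquad-y_l=q\|\bar x\|\big(u_n+O(1/q)\big).$$
Integrating from $\bar\tau$ and using (19), we obtain for $\tau_{k_0}\le\tau\le\tau_n$
$$x(\tau)-z_n=(s-\ell_n)u_n+O(|s|/q),\qquad s=q\|\bar x\|(\tau-\bar\tau).\tag{24}$$
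There are two cases.

If $n-m\le k<n$, then along the segment $0\le s\le3q|\zeta_j|\cdot8m\lambda_n/q^2=\ell_n$, where $j=\min W_n$. By (24), the segment lies in $S(z_n,\ell_n)$. Lemma 5(i) gives
$$y_{k+1}-y_k=(b+i\omega_n)(x_{k+1}-x_k)+g_{k+1}-g_k.$$
Since $208\beta\le\nu_n/2$, this proves the first case of (21).

If $k_0\le k<n-m$, then $s<0$ inside the segment. By (24), $x(\tau)-z_n=\ell_n\rho e$ with $\rho>1$ and a unit vector $e=-u_n+O(1/q)$. The unit direction of the segment is $h=u_n+O(1/q)$. Formula (5) therefore gives
$$A'(x(\tau))h=\big(iq+(q-\omega_n)\varphi'(\rho)\big)u_n+O(1).$$
By Lemma 5(iii), the inner product of this vector with the fixed unit vector $(1+i)u_n/\sqrt2$ is at least $q/\sqrt2-O(1)$. Integration and (22) yield $\kappa_{k+1}\ge q/2$. This proves (21).

For active $n$, (21) gives $\hat\kappa_n\in J_n$. For inactive $k\ge1$, either $\kappa_k\ge q/2$, or $n-m<k<n$ for an active $n$. In the latter case $\hat\kappa_k\ge\kappa_{n-m}\ge q/2$. Thus $\hat\kappa_k\in J_k$ for all $k\ge1$, and (15) is the stepsize of Algorithm 7.

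By (16)–(18), $|\zeta_k|\le2$ for all $k$. Hence $\|x_k-x_0\|\le9<\|Fx_0\|$, and the projection in (13) never acts.

*Step 5: the error.* Fix $N$, and let $N_0\le N$ be the last index with $|\zeta_{N_0}|\ge1$. Put
$$T=\Lambda_N-\Lambda_{N_0},\qquad\mathcal N'=\{n\in\mathcal N:I_n\subset(\Lambda_{N_0},\Lambda_N)\},\qquad Z=\sum_{n\in\mathcal N'}\lambda_n.$$
Every $n\in\mathcal N'$ is active, by the choice of $N_0$. We bound $T=\sum_{N_0\le k<N}\lambda_k$ by dividing its terms into four groups.

(a) Terms that violate the first condition in (14) total at most $\Sigma:=\Sigma_N(b^4/q^2)$.

(b) Terms that violate the second condition total at most $2L+1$.

(c) The other ineligible terms satisfy $\lambda_k<(\lambda_{k-m}+\dots+\lambda_{k-1})/(2m)$, so they total at most $(T+m)/2$.

(d) For eligible $k$, the nonoverlapping intervals $[\Lambda_k,\Lambda_{k+1}]$ each lie in some $5I_n$ with $n\in\mathcal N$. Those with $n\in\mathcal N'$ have total length at most $20LZ$. If $n\notin\mathcal N'$, then $5I_n$ contains $\Lambda_{N_0}$ or $\Lambda_N$ and has length at most $20L$. The remaining intervals therefore have total length at most $40L$.

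Adding these bounds gives $T\le2\Sigma+40LZ+100L$. By (16) and (17),
$$\ln|\zeta_N|\ge\varepsilon^3Z-\frac{8bT}{q^2}\ge\Big(\varepsilon^3-\frac{320bL}{q^2}\Big)Z-\frac{16b\Sigma}{q^2}-\frac{800bL}{q^2}\ge-\frac{16b\Sigma}{q^2}-\ln2.$$
Finally, $\|x_N\|\ge|\zeta_N|$ and $R\le3$. Thus (4) holds for any $K\ge25b^4$ that is large enough for the estimates above. ∎

**Corollary 10.** *Let $H$ be infinite dimensional, $Q\ge K=K(m)$, and $0<\delta\le1/36$. Let $N(Q,\delta)$ be the least $n$ for which some damping sequence in Algorithm 7 guarantees $\min_{k\le n}\|x_k-x^*\|\le\delta R$ for all $F\in\mathcal F(\eta,Q)$ and all initial data. Then*
$$\frac1{2K^2}\,Q^4\ln\frac1\delta\ \le\ N(Q,\delta)\ \le\ 2Q^4\ln\frac1\delta+2.$$

*Proof.* The lower bound follows from (4), since $6\delta\le\sqrt\delta$. For the upper bound, use Lemma 8 with $\lambda_n=Q^{-2}$. ∎

The conditions in Theorem 2 also turn out to be necessary for monotone damping.

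**Corollary 11.** *Let $H$ be infinite dimensional and $(\lambda_n)$ nonincreasing. Algorithm 7 converges strongly to $x^*$ for all Lipschitzian strongly monotone operators and all initial data if and only if $\lambda_n\to0$ and $\sum\lambda_n=\infty$.*

*Proof.* Sufficiency follows from Lemma 8. If either condition fails, then $\Sigma_n(K/Q^2)$ is bounded in $n$ for large $Q$, and Theorem 9 applies. ∎

We now turn to constant damping and $m=1$. Lemma 8 gives convergence for $\lambda<2/Q^2$. The next theorem shows that the constant $2$ cannot be increased.

**Theorem 12.** *Let $m=1$ and $0<\delta\le1$, and let $Q$ be sufficiently large in terms of $\delta$. For $\lambda_n\equiv\lambda=2(1+\delta)/Q^2$, there are $F\in\mathcal F(\eta,Q)$ on $\mathbb R^2$ and initial points for which Algorithm 7 is periodic and avoids $x^*$, for every $r>\|Fx_0\|/\eta$. Consequently, if $\dim H\ge2$, the infimum of the constant dampings for which convergence can fail on $\mathcal F(\eta,Q)$ is $(2+o(1))Q^{-2}$ as $Q\to\infty$.*

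*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. In this proof, $a$ is defined afresh and implied constants depend only on $\delta$. Choose $\alpha$ with $2\pi/\alpha$ a positive integer and $\alpha^2=(2+\delta+o(1))\lambda$. Put $\xi=e^{-i\alpha}$. For $0\le\sigma\le\lambda^2$, define
$$a=\frac{1-\xi}{\lambda+\sigma\xi},\qquad w=\frac{1-(1+\sigma)\xi}\lambda.$$
Both numbers equal $(1-\xi)/\lambda+O(1/Q)$, uniformly in $\sigma$. They therefore have positive imaginary part, real part $1+\delta/2+o(1)$, and squared modulus $(2+\delta+o(1))/\lambda$. In particular, $|a|\le(1-\delta/10)Q$. By the intermediate value theorem, we can fix $\sigma\in(0,\lambda^2)$ such that
$$\frac\sigma{1+\sigma}=\frac\lambda{|w|^2}.\tag{25}$$

Put $v=\delta Q/30$, $\rho_1=2\exp(\operatorname{Im}a/v)=O(1)$, and $\rho_2=(v-1)\rho_1/(\operatorname{Re}a-1)=O(Q)$. Let $\Psi z=\psi(|z|)z$, where
$$\psi(\rho)=\begin{cases}1+(v-1)(\rho-1)_+,&0\le\rho\le2,\\ v+iv\ln(\rho/2),&2\le\rho\le\rho_1,\\ 1+(v-1)\rho_1/\rho+i\operatorname{Im}a,&\rho_1\le\rho\le\rho_2,\\ a,&\rho\ge\rho_2.\end{cases}$$
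Apply (5) and (6) with $\varphi=\rho\psi$. On the four pieces, the coefficient in (6) is at least $1$, $v/2$, $1$, and $\operatorname{Re}a$, respectively. Also $\|\Psi'\|\le|\psi|+|\rho\psi'|\le|a|+3v\le Q$. Thus $\Psi\in\mathcal F(1,Q)$.

Set $\ell=\sigma|a|=O(Q^{-3})$. The discs $S(\xi^k,\rho_2\ell)$ have radius $O(Q^{-2})$, while distinct centers are at least a constant multiple of $1/Q$ apart. The discs are therefore disjoint and do not contain $0$. Define
$$Fz=a\xi^k+\ell\,\Psi\Big(\frac{z-\xi^k}\ell\Big)\quad\text{on }S(\xi^k,\rho_2\ell),\qquad Fz=az\quad\text{elsewhere}.$$
The formulas agree on the boundaries. Hence $F\in\mathcal F(1,Q)$ and $x^*=0$.

Consider the periodic sequence $x_{2k}=(1+\sigma a)\xi^k$, $x_{2k+1}=\xi^k$. Since $\Psi$ is the identity on the unit disc,
$$Fx_{2k}=(1+\sigma)a\xi^k,\qquad Fx_{2k+1}=a\xi^k.$$
Thus $\kappa_{2k+1}=1$, and the step from $x_{2k+1}$ leads to $(1-\lambda a)\xi^k$. This equals $x_{2k+2}$, by the definition of $a$. Next, $\kappa_{2k+2}=|w|$. By (25), the step from $x_{2k+2}$ leads to $x_{2k+2}-\sigma a\xi^{k+1}=x_{2k+3}$.

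The projection never acts, because $|Fx_0|$ exceeds the diameter of the orbit. The last assertion follows from Lemma 8 and from extending $F$ by the identity on the orthogonal complement of a plane. ∎

Finally, we note that the memory in Theorem 9 must be finite.

**Remark 13.** Following the idea of [7], let $\hat\kappa_n$ be the maximum of all the quotients so far. Take $\eta=1$ and $\lambda_n=1$, and omit the projection. For $F\in\mathcal F(1,Q)$, the stepsizes $t_n=\hat\kappa_n^{-2}$ satisfy $Q^{-2}\le t_{n+1}\le t_n\le1$. Strong monotonicity and $\kappa_{n+1}^2\le1/t_{n+1}$ give
$$t_{n+1}\|Fx_{n+1}\|^2\le(t_{n+1}-2t_nt_{n+1}+t_n^2)\|Fx_n\|^2\le(1-Q^{-2})\,t_n\|Fx_n\|^2.$$
With unlimited memory, $O(Q^2\ln(Q/\delta))$ iterations therefore suffice.
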